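# Communication Bounds for Modular Arithmetic with Arbitrary Number Systems in the Distributed Memory Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to add and multiply modulo an $n$-bit number $N$ on $P$ processors when the representation of numbers may be chosen freely. A *number system* stores a residue as $P$ shares of $M$ bits, in any redundant or nonlinear way. Each operation is a deterministic protocol, with a fixed message schedule, that turns the shares of two operands into shares of the result.

We prove that every number system has bandwidth cost at least $\lambda/(48P)$, where $\lambda$ is the total length of the prime factors of $N$ of length at least $256M$. Redundancy does not weaken this bound. For squarefree $N$ it is attained, up to constant factors in bandwidth and share size and an additive $O(P\log P)$. When the total storage is $O(n)$, we prove an $\Omega(n/P)$ bound whenever sufficiently long prime powers make up a constant fraction of the length of $N$. This covers $N=2^n$ for large $P$, and it holds even when the cost is amortized over a whole formula.

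Redundancy does help in two other ways. For a prime modulus and $n\ge P^3\log P$, inputs already stored with redundancy $\rho$ allow any long formula to be evaluated with $O(n/\rho)$ bits of total communication per operation. For any modulus, fixed $\varepsilon>0$ and $n\ge P\log P$, there is a number system with constant latency whose bandwidth and share size are $O(n/P^{1-\varepsilon})$.

## 1 Introduction

Long multiplications rarely occur alone. Cryptographic and number-theoretic programs perform long sequences of modular additions and multiplications, and only their inputs and outputs have to be in positional notation. Intermediate values may be kept in whatever form makes the operations cheapest.

This freedom matters on a distributed-memory machine. De Stefani [13] gave parallel versions of standard and Karatsuba multiplication, COPSIM and COPK. Given enough memory, they have bandwidth cost $O(n/\sqrt P)$ and $O(n/P^{\log_3 2})$ respectively, and latency $O(\log^2P)$. The matching bandwidth lower bounds [8, 12] assume both a family of algorithms and positional notation. In contrast, if $N$ is a product of small coprime factors, a residue number system [15] adds and multiplies with no communication at all.

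We ask which part of the communication cost belongs to the arithmetic itself. Could some other representation do for a prime, an RSA modulus or $2^n$ what Chinese remaindering does for a product of small factors? Could extra memory replace communication?

**Related work.** Lower bounds for distributed computations usually concern a prescribed set of operations [8, 12, 20]. The recent multiplication algorithm below $n\log n$ [19] and the counterexample to the network coding conjecture [25] show that such evidence need not extend to all algorithms. The VLSI bounds of Abelson and Andreae [1] and of Brent and Kung [10] do apply to all algorithms, but they assume binary notation.

The closest predecessor of our question is due to Winograd [24]. He bounded the depth of addition and multiplication under arbitrary codes, and found that it is governed by prime-power factors. His argument requires each result to have a unique codeword, and redundant representations escape it [3]. We allow arbitrary redundancy and bound the bandwidth. To our knowledge, no such bound was known.

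Several of our tools come from other work.

- Expansion of $x+ay$ for a random $a$ is the averaging argument behind the leftover hash lemma [17] and a step in the sum-product theorem [9].
- Section 6 uses the multiparty method of Babai, Nisan and Szegedy [4] and the entropy argument for priority encoding [2]. Hiding each factor of a product from a different group of parties also appears in multiplicative secret sharing [5].
- Section 7 is an integer analogue of low-bandwidth recovery from Reed–Solomon codes [11, 16, 21]. It decodes a truncated congruential sequence, as in [14].
- Section 8 pipelines the delayed reductions of Bernstein and Sorenson [7].

**Our contributions.** Write $N=\prod_p p^{e_p}$. We call the numbers $p^{e_p}$ the *components* of $N$, and we call $\log q$ the *length* of an integer $q$. Logarithms are in base 2, and $n=\lceil\log N\rceil$. We assume $PM\ge n$ and call $\rho=PM/n$ the *redundancy*. The costs of an operation are its total volume $C$, its bandwidth $BW\ge C/P$, and its latency $L$. They are defined in Section 2.

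Our main result puts no limit on the redundancy.

**Theorem 1 (Bandwidth of every number system).** *Let $\lambda=\sum e_p\log p$, summed over the primes with $\log p\ge256M$. Every number system for $\mathbb Z_N$ with share size $M$ satisfies*
$$C\ge\frac{\lambda}{48},\qquad BW\ge\frac{\lambda}{48P}.$$
*If $N$ is squarefree, some number system with share size $O(M)$ has $BW=O(\lambda/P+P\log P)$.*

For squarefree moduli, then, placing whole prime factors on single processors is essentially the only way to save bandwidth. The next theorem covers powers of small primes when storage is linear, which is the memory regime emphasized in [13]. It also allows a whole formula to be evaluated at once.

**Theorem 2 (Linear storage).** *For every $R\ge1$ there are positive constants $K,D_0,T_0,c$ with the following property. Suppose that $N$ has a divisor of length $\nu\ge PM/R$ whose components all have length at least $KM$. Then, for every encoding with share size $M$ and every $T\ge T_0$, any protocol that evaluates*
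$$\sum_{t=1}^{T}\prod_{d=1}^{D_0}x_{t,d}$$
*on encoded inputs sends at least $c\nu$ bits per arithmetic operation. In particular, every number system with share size $M$ has $BW\ge c\nu/P$.*

For whole formulas, the dependence on the redundancy cannot be removed.

**Theorem 3 (Memory reduces amortized communication).** *There is a constant $K_0$ such that the following holds. Let $N$ be prime, $n\ge P^3\log P$ and $K_0n/P\le M<\log N$. There is an encoding with share size $M$ for which every formula with $T$ operations can be evaluated, on encoded inputs, with total volume $O(nT/\rho+\rho n)$.*

Finally, memory can reduce the latency of every single operation.

**Theorem 4 (Memory reduces latency).** *Let $P$ be a power of two and $n\ge P\log P$. For every $N$ and every integer $1\le h\le\log P-1$, there is a number system with*
$$M=2^{O(h)}\,\frac nP,\qquad L=O\!\left(\frac{\log P}{h}\right),\qquad BW=O(ML).$$
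*In particular, for fixed $\varepsilon>0$ one can have $L=O(1)$ and $M,BW=O(n/P^{1-\varepsilon})$.*

With $\varepsilon=1/3$, a modular multiplication takes a constant number of rounds, and uses asymptotically less bandwidth and memory than the memory-independent mode of COPK. Conversion to and from positional notation takes $O(\log P)$ rounds, so the constant latency benefits sequences of operations.

**Paper organization.** Section 2 defines the model. Section 3 introduces the method on a prime modulus, and Section 4 collects standard subroutines. Sections 5 to 8 prove Theorems 1 to 4.

## 2 Preliminaries

### 2.1 Data layout

An *encoding* of $\mathbb Z_N$ with share size $M\ge1$ is a set $V\subseteq(\{0,1\}^M)^P$ together with a surjection $\mathrm{val}:V\to\mathbb Z_N$. A *representation* of $x$ is any $u\in V$ with $\mathrm{val}(u)=x$. Processor $i$ stores the *share* $u_i$. We write $u_G$ for the shares of a set $G$ of processors, and $u_{\le j}$ for those of the first $j$.

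A *number system* is an encoding together with two deterministic protocols, $\oplus$ and $\otimes$. Given any $u,v\in V$, processor $i$ starts with $u_i,v_i$ and ends with a share $w_i$. The tuple $w$ must represent the sum or the product, respectively. The shares are the only data kept between operations.

A *formula* is a binary tree of additions and multiplications with an input at each leaf. A protocol *evaluates it on encoded inputs* if it starts from arbitrary representations of the inputs and ends with a representation of the result.

Reducing $\mathrm{val}$ modulo a divisor of $N$ gives an encoding for that divisor, with the same protocols. In the *block layout*, the binary expansion of a number is cut into $P$ consecutive blocks of equal length.

### 2.2 Algorithmic performance metrics

As in [13], the processors are fully connected, and in each round a processor sends or receives at most one message. The senders, receivers and message lengths are fixed in advance.

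- The *latency* $L$ is the number of rounds.
- The *bandwidth* $BW$ is the sum, over all rounds, of the length in bits of the longest message.
- The *volume* $C$ is the total number of bits sent.

A lower bound on $C$ shows that some processor sends at least $C/P$ bits, so it also bounds the critical-path bandwidth of [13].

The lower bounds allow unlimited local computation and working memory during a protocol. In the upper bounds, constants that depend only on the parameters are precomputed and are not part of the shares.

### 2.3 Two entropy estimates

We write $H$ for Shannon entropy, $I$ for mutual information, and $z^+=\max(z,0)$. An expression such as $\Pr(Y\mid F)$ denotes the conditional probability of the value that actually occurs. It is therefore a random variable.

**Lemma 5.** *Let $Y_1,\dots,Y_m,F$ be finite random variables, and put $s_i=-\log\Pr(Y_i\mid Y_{<i},F)$.*

*(a) If $Y_i$ takes at most $2^\ell$ values, then $\mathbb E(s_i-\ell)^+\le1$.*

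*(b) There is a function $\eta$ of $(Y,F)$ with $\mathbb E\,2^\eta\le2^m$ such that*
$$\log\Pr(Y_S\mid F)\le\eta-\sum_{i\in S}s_i\qquad\text{for all }S\subseteq\{1,\dots,m\}.$$

*Proof.* (a) A value of conditional probability $q<2^{-\ell}$ contributes $q\log(2^{-\ell}/q)\le2^{-\ell}$.

(b) Define $2^\eta=\sum_S\Pr(Y_S\mid F)\,2^{\sum_{i\in S}s_i}$. Given $F=f$, the expectation of the term indexed by $S$ is at most
$$\sum_y\Pr(y_S\mid f)\prod_{i\notin S}\Pr(y_i\mid y_{<i},f).$$
Fix $y_S$ and sum out the other coordinates from last to first. This shows that the expression is at most 1. ∎

## 3 Overview of the proof strategy

The basic mechanism is easiest to see for a prime modulus. If a set of processors has partial information about $x$ and $y$, it has much less information about $x+ay$. Yet the result belongs to the same encoding as the operands. Communication has to make up the difference.

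**Theorem 6.** *Take a number system for a prime $p$, and order the processors arbitrarily. For some $j$ and one of the two operations, the first $j$ processors receive at least $(\log p-M-2)/4$ bits from the others.*

*Proof.* Suppose that every prefix receives at most $b$ bits in each operation. Let $\mu_j$ be the largest number of residues that have representations agreeing on the first $j$ shares. Then
$$\mu_0=p,\qquad\mu_P=1,\qquad\mu_{j+1}\ge2^{-M}\mu_j.$$

Fix $j$, write $\mu=\mu_j$, and let $A$ be a set of residues attaining $\mu$. On average over $a\in\mathbb Z_p$, the equation $x+ay=x'+ay'$ has at most $\mu^2+\mu^4/p$ solutions in $A$. By Cauchy–Schwarz, some $a$ satisfies $|A+aA|\ge\frac12\min(\mu^2,p)$.

Fix a representation of $a$, and compute all these values $x+ay$ from the agreeing representations. The first $j$ output shares depend only on the at most $2b$ bits received from outside. Hence $|A+aA|\le2^{2b}\mu$. It follows that
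$$\mu_j\le2^{2b+1}\quad\text{or}\quad\mu_j\ge p\,2^{-2b-1}.$$

Take the last $j$ for which the second alternative holds. If $j=P$, then $\log p\le2b+1$. Otherwise $2^{2b+1}\ge\mu_{j+1}\ge p\,2^{-2b-1-M}$. In both cases $4b\ge\log p-M-2$. ∎

The dependence on $M$ is right even when $n/2\le M<n$. Two processors holding $M$ and $n-M$ bits of each number can perform an operation by exchanging $3(n-M)$ bits. Since the theorem identifies a cut, it also applies to restricted networks. On a square mesh with $M\le n/2$, some link must carry $\Omega(n/\sqrt P)$ bits.

This argument does not give Theorem 1, because a modulus may have many prime factors, each much shorter than $n$. Different residues may become known at different prefixes, and a prefix may know relations among residues without knowing any one of them. A number system might also refresh only a few residues in each operation, taking them in turn.

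We handle these difficulties in three steps.

1. We choose a distribution on representations that is *stationary* under $x+ay$. Any information lost in this operation must then be restored within it.
2. We match the prefixes of processors with an increasing chain of divisors of $N$, so that no transmitted bit is counted twice.
3. We prove that a constant fraction of the information is lost at every link of this chain.

## 4 Parallel algorithmic components

The subroutines in this section use standard FFT multiplication [18, 22]. We need the following facts about the $P$-node shuffle-exchange network [18, Chapter 3]. If each node holds $k$ words, then each of the following takes $O(\log P)$ steps, with $O(k)$ words per message and per node:

- an FFT whose length is a power of two;
- a prefix computation;
- a redistribution that is fixed in advance.

The network has degree three, so one of its steps takes $O(1)$ of our rounds.

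**Lemma 7.** *Let $P$ and $s$ be powers of two with $2\le s\le P/2$. Suppose that $s$ residues are given in block layout, and that all processors know a formula with these $s$ leaves. Its value modulo $N$ can be computed in block layout, by a schedule that does not depend on the formula, at either of the following costs.*

*(a) If $n\ge P\log P$: $O(\log P)$ shuffle-exchange steps, with $s^{O(1)}n/P$ bits per message and per processor.*

*(b) If $s=2$: bandwidth $O(n/P+P\log P)$.*

*Proof.* Put $t=P$ in case (a) and $t=P^2$ in case (b). Write each input as a polynomial in $2^w$ with $t$ digits, where $w=\max(\lceil n/t\rceil,\log P)$. Applying the formula to these polynomials gives degree less than $st$ and nonnegative coefficients of sum at most $2^{3sw}$.

By Linnik's theorem, there is a prime $Q\equiv1\pmod{2^{3sw}}$ of length $O(sw)$. Transform the inputs by FFTs of length $2st$ over $\mathbb Z_Q$, evaluate the formula pointwise, and transform back. This gives the coefficients exactly.

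Cut the coefficients into $w$-bit digits and route each digit to its position. Every column sum is below $2^{3w}$, so two carry-lookahead additions produce the integer value $z<2^E$, where $E=stw$.

The integer $\lfloor z\lfloor2^E/N\rfloor/2^E\rfloor$ equals $\lfloor z/N\rfloor$ or is one less [6]. Two more multiplications by the same method, and at most two subtractions, give $z\bmod N$.

Part (a) follows from the facts above. For (b), an FFT of length $O(P^2)$ consists of local transforms and $O(1)$ redistributions. In each redistribution a processor sends and receives $O(Pw)$ bits. An edge coloring of the multigraph of these bits schedules them with bandwidth $O(Pw)$. ∎

**Lemma 8.** *Suppose that the components of $N$ longer than $b\ge1$ have total length $\nu$. There is a number system with share size $O(n/P+b)$ and $BW=O(\nu/P+P\log P)$.*

*Proof.* Assign each short component to the processor that currently has the least load. Each processor receives total length at most $n/P+b$, and handles those residues locally.

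Store the residue modulo the product of the long components in block layout. Apply Lemma 7(b), using the largest available power of two of processors. If $P<4$, gather the operands on one processor instead. ∎

## 5 Bandwidth with unlimited redundancy

### 5.1 Loss of information in a random linear combination

Suppose that side information reveals at most an $\alpha$ fraction of a residue modulo every divisor. The next lemma shows that it reveals only about an $O(\alpha^2)$ fraction of a random linear combination of two such residues.

**Lemma 9.** *Let all prime factors of $B>1$ have length at least $\ell$. Let $(\xi,F)$ be finite random variables with $\xi\in\mathbb Z_B$, and suppose that*
$$\log g-H(\xi\bmod g\mid F)\le\alpha\log g\qquad\text{for every }g\mid B.\tag{1}$$
*Let $(\xi',F')$ be an independent copy, and let $a\in\mathbb Z_B$ be uniform and independent of both. Then*
$$\log B-H(\xi+a\xi'\mid F,F',a)\le\left(4\Big(\alpha+\frac1\ell\Big)^2+\frac3\ell\right)\log B.$$

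*Proof.* In this proof write $B=\prod p^{e_p}$. Put $m=\sum e_p\le(\log B)/\ell$ and $\beta=\alpha+1/\ell$.

For $1\le k\le e_p$, let digit $(p,k)$ be the $k$-th lowest base-$p$ digit of $\xi\bmod p^{e_p}$. For a divisor $g=\prod p^{k_p}$, knowing $\xi\bmod g$ is the same as knowing the digits in $I_g=\{(p,k):k\le k_p\}$. Define
$$\delta_g=\log g+\log\Pr(\xi\bmod g\mid F).$$

*Step 1: dividing the information among the digits.* Call an ordering $\sigma$ of the digits *admissible* if the digits of each prime appear in increasing order. For a digit $i=(p,k)$, let $s_i^\sigma$ be the quantity $s_i$ of Lemma 5 for this ordering. Put
$$y_i^\sigma=\log p-s_i^\sigma,\qquad z_i^\sigma=\mathbb E\,y_i^\sigma-\alpha\log p.$$
Every initial segment of $\sigma$ is a set $I_g$. By (1) and the chain rule, the sum of $z_i^\sigma$ over any initial segment is nonpositive.

We claim that some distribution on admissible orderings satisfies
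$$\mathbb E_\sigma\sum_{k'\le k}z^\sigma_{(p,k')}\le0\qquad\text{for all }(p,k).\tag{2}$$
By the minimax theorem, it suffices to satisfy each nonnegative combination of these inequalities with a single ordering. Such a combination has the form $\sum_i\omega_iz_i^\sigma\le0$, where $\omega_{(p,k)}\ge0$ is nonincreasing in $k$. Choose an admissible ordering along which $\omega$ is nonincreasing. Summation by parts expresses the left side as a nonnegative combination of sums over initial segments. This proves the claim.

With this distribution, put
$$Y_{p,k}=\mathbb E_\sigma\sum_{k'\le k}\big(y^\sigma_{(p,k')}\big)^+,\qquad Y_{p,0}=0.$$
These are functions of $(\xi,F)$, and they are nondecreasing in $k$. By (2) and Lemma 5(a),
$$0\le Y_{p,k}\le k\log p,\qquad\mathbb E\,Y_{p,k}\le\alpha k\log p+k\le\beta k\log p.\tag{3}$$
Apply Lemma 5(b) to each ordering and average over $\sigma$. By Jensen's inequality, we obtain a random variable $\eta$ with $\mathbb E\eta\le m$ such that
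$$\delta_g\le\eta+\sum_pY_{p,k_p}\qquad\text{for every divisor }g=\prod p^{k_p}.\tag{4}$$
We use primed symbols for the same quantities in the independent copy.

*Step 2: counting collisions.* Fix outcomes $(x,f)$ and $(x',f')$ of the two copies, and let
$$Q_a=\Pr(\xi+a\xi'=x+ax'\mid F=f,\ F'=f',\ a).$$
Consider values $v,v'$ with $\gcd(v'-x',B)=g$. The equation $a(v'-x')=x-v$ in $\mathbb Z_B$ has $g$ solutions $a$ if $g\mid x-v$, and none otherwise. Therefore
$$B\,\mathbb E_aQ_a\le\sum_{g\mid B}g\Pr(\xi\equiv x\bmod g\mid f)\Pr(\xi'\equiv x'\bmod g\mid f')=\sum_{g\mid B}2^{\delta_g+\delta'_g-\log g}.$$

The quantity to be bounded equals $\mathbb E\log(BQ_a)$. The number $B$ has at most $2^m$ divisors. By Jensen's inequality and (4), the quantity is therefore at most
$$3m+\sum_p\mathbb E\max_{0\le k\le e_p}\big(Y_{p,k}+Y'_{p,k}-k\log p\big).\tag{5}$$

*Step 3: using independence.* Fix $p$, and let $\kappa$ range over the positive integers $\lfloor e_p/2^j\rfloor$ with $j\ge0$. Their sum is at most $2e_p$, and every $1\le k\le e_p$ satisfies $\kappa/2<k\le\kappa$ for one of them.

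For $u,v\in[0,t]$ we have $u+v-t\le uv/t$. Hence the maximum in (5) is at most
$$\sum_\kappa\frac{2\,Y_{p,\kappa}\,Y'_{p,\kappa}}{\kappa\log p}.$$
By independence and (3), this has expectation at most $4\beta^2e_p\log p$. Summing over $p$ proves the lemma. ∎

### 5.2 Proof of the lower bound in Theorem 1

Pass to the divisor of $N$ of length $\lambda$. We may thus assume that every prime factor of $N$ has length at least $256M$. Set $\alpha=1/8$.

**A stationary distribution.** Fix a representation $\bar a$ of each $a\in\mathbb Z_N$. Given a distribution $\pi$ on $V$, draw $U,U'$ from $\pi$ and draw $a$ uniformly, all independently. Put
$$W=U\oplus(\bar a\otimes U').$$
Let $X,X'$ be the values of $U,U'$. The value of $W$ is $Z=X+aX'$.

The distributions $\pi$ under which $X$ is uniform form a nonempty compact convex set. The map from $\pi$ to the law of $W$ is continuous and preserves this set. By Brouwer's theorem it has a fixed point, which we use from now on. Thus $W$ and $U$ have the same law.

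Let $\tau$ be the combined transcript of the two operations. Then $H(\tau)\le2C$, and each share $W_i$ is a function of $(U_i,U'_i,a,\tau)$.

**A chain of divisors.** For $d\mid N$, put $J_j(d)=I(X\bmod d;\,U_{\le j})$. Let $d_0=1$. For $j=1,\dots,P$, choose $d_j$ to maximize
$$J_j(d)-\alpha\log d\qquad\text{subject to }d_{j-1}\mid d\mid N.$$
Since $J_P(d)=\log d$, we have $d_P=N$.

Fix $j$ with $B=d_j/d_{j-1}>1$, and write $d=d_{j-1}$. Define $\xi\in\{0,\dots,B-1\}$ and $F$ by
$$X\bmod dB=(X\bmod d)+d\,\xi,\qquad F=(U_{\le j-1},\,X\bmod d).$$
Define $(\xi',F')$ in the same way from $U'$.

For every $g\mid B$, the choice of $d_{j-1}$ gives
$$\log g-H(\xi\bmod g\mid F)=J_{j-1}(dg)-J_{j-1}(d)\le\alpha\log g.$$
This also holds for $j=1$, because $J_0=0$. So hypothesis (1) is satisfied.

The choice of $d_j$ gives $\log B-H(\xi\mid F,U_j)\ge\alpha\log B$. The share $U_j$ has $M\le(\log B)/256$ bits, so
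$$\log B-H(\xi\mid F)\ge\Big(\alpha-\frac1{256}\Big)\log B.$$
Apply Lemma 9 with $\ell=256$. Since $\frac18-\frac4{256}-4\big(\frac{33}{256}\big)^2>\frac1{24}$, we obtain
$$H(\xi+a\xi'\bmod B\mid F,F',a)-H(\xi\mid F)\ge\frac{\log B}{24}.\tag{6}$$

**Charging the transcript.** Put
$$\mathcal F_j=(U_{\le j},\,X\bmod d_j,\,U'_{\le j},\,X'\bmod d_j,\,a).$$
The variable $\mathcal F_j$ determines both $\mathcal F_{j-1}$ and $Z\bmod d_j$.

Given $\mathcal F_{j-1}$, the residues $Z\bmod d_j$ and $\xi+a\xi'\bmod B$ determine each other. The first term of (6) therefore equals $H(Z\bmod d_j\mid\mathcal F_{j-1})$.

For the second term, stationarity gives
$$H(\xi\mid F)=H(Z\bmod d_j\mid W_{\le j-1},\,Z\bmod d_{j-1})\ge H(Z\bmod d_j\mid\mathcal F_{j-1},\tau).$$
The inequality holds because $(\mathcal F_{j-1},\tau)$ determines $W_{\le j-1}$ and $Z\bmod d_{j-1}$.

Consequently,
$$\frac1{24}\log\frac{d_j}{d_{j-1}}\le I(Z\bmod d_j;\,\tau\mid\mathcal F_{j-1})\le H(\tau\mid\mathcal F_{j-1})-H(\tau\mid\mathcal F_j).$$
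This is also true when $d_j=d_{j-1}$. Summing over $j$ yields $\lambda/24\le H(\tau)\le2C$. ∎

### 5.3 Comparison with the upper bound

Let $N$ be squarefree, and apply Lemma 8 with $b=256M$. Since $M\ge n/P$, the share size is $O(M)$, and the bandwidth is $O(\lambda/P+P\log P)$. This completes the proof of Theorem 1.

The two bounds agree up to constant factors when $\lambda\ge P^2\log P$. For a prime or an RSA modulus in this range, the block layout has optimal bandwidth up to a constant factor. This remains true against number systems that store a small constant fraction of $n$ bits on *every* processor.

## 6 Bandwidth with linear storage

Lemma 9 gives nothing for $N=2^n$. Moreover, a set of processors may know exactly the low bits of every number, and ring operations preserve this knowledge.

To prove Theorem 2, we instead divide the processors into $D$ groups and hide one factor of a product from each group. The hidden factors must be chosen so that a product of $D$ differences rarely vanishes modulo $N$.

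Pass to the divisor in the statement, so that $\log N=\nu$. Put $w_p=e_p\log p$, and write $w(S)=\sum_{p\in S}w_p$ for a set $S$ of primes. The number $m$ of distinct prime factors is at most $\nu/(KM)$.

Let $X$ be uniform in $\mathbb Z_N$. Fix one representation of each residue, and let $U$ be that of $X$. A *random group of density $\theta$* contains each processor independently with probability $\theta$. Entropies below are taken for a fixed group, and then averaged over the group. Set
$$r=\lceil16R\rceil,\qquad\gamma=2^{-r-4},\qquad D_0=\lceil2^{r+2}R\rceil.$$
Throughout this section, $K$ is sufficiently large in terms of $R$.

### 6.1 Choosing the groups

**Lemma 10.** *There are an integer $2\le D\le D_0$ and a divisor $g=\prod p^{k_p}$ of $N$, with $D(k_p-1)<e_p$ for all $p\mid N$, such that a random group $G$ of density $1/D$ satisfies*
$$\mathbb E\,H(X\bmod g\mid U_G)\ge\gamma\nu.$$

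*Proof.* Suppose first that the primes with $e_p<2^r$ have total weight at least $\nu/2$. Let $g$ be their product, and let $D=D_0$. Then $\log g\ge\nu/2^{r+1}$, whereas $\mathbb EH(U_G)\le PM/D\le\nu/2^{r+2}$. The claim follows.

Otherwise, $q=\prod p^{\lfloor e_p/2^r\rfloor}$ has length at least $\nu/2^{r+2}$. Let $Z_0$ be constant. For $1\le s\le r$, put $Z_s=X\bmod q^{2^{s-1}}$, and let $G_s$ be a random group of density $\theta_s=2^{s-1-r}$. Then $H(Z_s\mid Z_{s-1})\ge\theta_s\nu/8$.

For a group $G$ of density $\theta$ and any function $Z$ of $X$, the chain rule gives
$$\frac{\mathbb EH(U_G\mid Z)}{\theta}=\sum_i\mathbb EH(U_i\mid U_{G\cap\{1,\dots,i-1\}},Z).$$
The right side is nonincreasing in $\theta$ and is at most $PM$. Now write
$$I(U_{G_s};Z_s\mid Z_{s-1})=H(U_{G_s}\mid Z_{s-1})-H(U_{G_s}\mid Z_s).$$
Dividing by $\theta_s$ and telescoping with this monotonicity, we obtain
$$\sum_{s=1}^r\frac{\mathbb EI(U_{G_s};Z_s\mid Z_{s-1})}{\theta_s}\le PM\le R\nu.$$
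Some term is therefore at most $\nu/16$. For that $s$,
$$\mathbb EH(Z_s\mid U_{G_s})\ge\theta_s\nu/16\ge\gamma\nu.$$
Take $D=1/\theta_s$ and $g=q^{2^{s-1}}$. Then $Dk_p\le e_p$ for every $p$. ∎

Put $Y_p=X\bmod p^{k_p}$, and order the primes arbitrarily. Define $h_p(G)=H(Y_p\mid Y_{<p},U_G)$. By Lemma 10, $\sum_p\mathbb Eh_p(G)\ge\gamma\nu$.

**Lemma 11.** *The processors have a partition $G_1,\dots,G_D$ with $\sum_p\min_dh_p(G_d)\ge\gamma\nu/2$.*

*Proof.* Adding processor $i$ to a group $G$ decreases $h_p$ by $I(Y_p;U_i\mid Y_{<p},U_G)$. These decreases are nonnegative, and their sum over $p$ is at most $M$. The Efron–Stein inequality therefore gives $\sum_p\operatorname{Var}h_p(G)\le PM^2$. By Cauchy–Schwarz,
$$\sum_p\mathbb E\,|h_p(G)-\mathbb Eh_p(G)|\le\sqrt{mPM^2}\le\nu\sqrt{R/K}.$$
Assign each processor independently to one of $D$ groups, uniformly at random. The sum in the statement has expectation at least $\gamma\nu-D\nu\sqrt{R/K}\ge\gamma\nu/2$. ∎

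### 6.2 Choosing the inputs

**Lemma 12.** *Let $\kappa=(\gamma/4)^D$. There are nonempty sets $A_1,\dots,A_D\subseteq\mathbb Z_N$ such that $U_{G_d}$ is constant on $A_d$, and*
$$\Pr\Big[\prod_{d=1}^D(x_d-x'_d)\equiv0\pmod N\Big]\le2^{-\gamma\kappa\nu/32}$$
*for independent uniform $x_d,x'_d\in A_d$.*

*Proof.* For each group $d$, define a set of primes, depending on $X$, by
$$\Gamma_d(X)=\{p:\ -\log\Pr(Y_p\mid Y_{<p},U_{G_d})\ge\gamma w_p/8\}.$$
By Lemma 5(a),
$$h_p(G_d)\le\gamma w_p/8+w_p\Pr(p\in\Gamma_d)+1.$$
Put $\beta_p=\min_d\Pr(p\in\Gamma_d)$. Lemma 11 gives $\sum_pw_p\beta_p\ge3\gamma\nu/8-m\ge\gamma\nu/4$. For independent copies $X_1,\dots,X_D$ of $X$, convexity then gives
$$\mathbb E\,w\Big(\bigcap_d\Gamma_d(X_d)\Big)\ge\sum_pw_p\beta_p^D\ge\kappa\nu.\tag{7}$$

Let $b=4D/\kappa$. For each $d$, carry out the following steps.

1. Take $\eta$ from Lemma 5(b) with $F=U_{G_d}$. Discard the residues for which $2^\eta>b2^m$.
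2. Partition the remaining residues into cells according to the pair $(U_{G_d},\Gamma_d)$.
3. Discard each cell whose probability, conditioned on its value of $U_{G_d}$, is below $1/(b2^m)$.

Steps 1 and 3 each discard probability at most $1/b$. Thus all the $X_d$ lie in surviving cells, except with probability at most $\kappa/2$. The weight in (7) never exceeds $\nu$. Hence there are surviving cells $A_1,\dots,A_D$ whose sets $\Gamma_d$ have an intersection of weight at least $\kappa\nu/2$.

Let $S$ be a set of primes. By Lemma 5(b), under the uniform distribution on $A_d$ every value of $Y_S$ has probability at most
$$b^2\,4^m\,2^{-\gamma\,w(S\cap\Gamma_d)/8}.\tag{8}$$

Suppose that the product of differences vanishes modulo $N$. Since $D(k_p-1)<e_p$, for each $p$ some difference is divisible by $p^{k_p}$. So the primes have a partition $S_1,\dots,S_D$ such that $x_d$ and $x_d'$ agree on $Y_{S_d}$ for every $d$.

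There are $D^m$ such partitions. By (8), the total probability is at most
$$D^m\,(b^24^m)^D\,2^{-\gamma\kappa\nu/16}.$$
Since $1\le m\le\nu/K$, this is at most $2^{-\gamma\kappa\nu/32}$. ∎

### 6.3 Proof of Theorem 2

A *cylinder intersection* in $\Omega_1\times\dots\times\Omega_D$ is an intersection of $D$ sets, where membership in the $d$-th set does not depend on coordinate $d$. We use the following inequality of [4], in the complex form given in [23]. For every cylinder intersection $S$ and every complex function $f$,
$$|\mathbb E\,f\mathbf 1_S|^{2^D}\le\mathbb E\prod_{\omega\in\{0,1\}^D}\mathcal C^{|\omega|}f(x_1^{\omega_1},\dots,x_D^{\omega_D}).\tag{9}$$
Here all coordinates are uniform and independent, and $\mathcal C$ is complex conjugation.

Set $x_{t,d}=1$ for $d>D$. For $d\le D$, draw $x_{t,d}$ uniformly and independently from $A_d$, and put $\Omega_d=A_d^T$. Let $z$ be the value of the formula.

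The input of a processor in $G_d$ does not depend on coordinate $d$. Also, a transcript and a tuple of output shares occur exactly when they are consistent with each processor's own input. So a protocol of volume $C_{\rm tot}$ partitions the inputs into at most $2^{C_{\rm tot}+PM}$ cylinder intersections, and $z$ is constant on each of them.

Apply (9) to $f=\exp(2\pi i\,az/N)$. The right side equals $\phi(a)^T$, where
$$\phi(a)=\mathbb E\exp\Big(\frac{2\pi i\,a}{N}\prod_d(x_d-x_d')\Big).$$
The case $T=1$ shows that $\phi(a)\ge0$. The average of $\phi(a)$ over $a\in\mathbb Z_N$ is the probability bounded in Lemma 12. Choose $a$ with $\phi(a)\le2^{-\gamma\kappa\nu/32}$.

Since $f$ is constant and of modulus one on each part, each part has probability at most $\phi(a)^{T/2^D}$. The parts cover all inputs, so
$$C_{\rm tot}\ge\frac{T\gamma\kappa\nu}{32\cdot2^D}-R\nu.$$
The formula has fewer than $TD_0$ operations, and $D\le D_0$. This proves the first claim, for $T_0$ and $c$ depending only on $R$. A number system can evaluate the formula one operation at a time, which gives the second. ∎

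### 6.4 Comparison with the upper bound

Let $M=O(n/P)$, fix $\delta>0$, and let $K$ be the constant of Theorem 2 for a fixed $R\ge\rho/\delta$. Consider the components of length at least $KM$.

- If their total length is at least $\delta n$, every number system has $BW=\Omega(n/P)$.
- Otherwise, Lemma 8 gives a number system with share size $O(KM)$ and $BW=O(\delta n/P+P\log P)$.

For $N=2^n$, the first case holds once $P$ exceeds a constant.

## 7 Trading memory for amortized communication

A redundant residue system evaluates a formula of size $\Theta(\rho)$ without communication. The resulting integer has $\Theta(\rho n)$ bits, so collecting its residues would cancel the saving. We show that $O(n)$ bits suffice to find it modulo $N$.

**Lemma 13.** *Under the hypotheses of Theorem 3, there are pairwise coprime moduli $m_1,\dots,m_P\in[2^{M-2},2^M)$ with the following property. If $0\le X\le2^{PM/4}$ and processor $j$ knows $X\bmod m_j$, then $X\bmod N$ can be recovered from $O(n/P)$ bits sent by each processor.*

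*Proof.* The hypotheses imply $P>K_0$, so we may assume that $P$ and $M$ are large. Put
$$\Delta=P!,\qquad d=\lfloor P/4\rfloor,\qquad E=2^d(d+1)N^{1/d},\qquad\Lambda=E^3(4\Delta)^d.$$
Since $n\ge P^3\log P$, we have $\log\Lambda=O(n/P)$.

*Two small relations.* We first show that every integer $\theta$ is a root, modulo $N$, of an irreducible integer polynomial with degree between 1 and $d$ and $\ell_1$-norm at most $E$.

By the pigeonhole principle, $\theta$ is a root of a nonzero polynomial of degree at most $d$ whose coefficients have absolute value at most $N^{1/d}$. As $N$ is prime, one of its nonconstant irreducible factors also vanishes at $\theta$ modulo $N$. The Mahler measure is multiplicative, is at least 1 on nonzero integer polynomials, and satisfies $\mathrm{Mah}(f)\le\|f\|_1\le2^{\deg f}\,\mathrm{Mah}(f)$. So this factor has norm at most $E$.

Let $\theta_0$ be the least integer at least $2^{M-2}$ that is congruent to 1 modulo $\Delta$. Let $f_0$ be such a polynomial for $\theta_0$, and let $e$ be its degree. Let $u$ be the least multiple of $\Delta$ exceeding $2E^{2/e}$, and put $\theta=\theta_0+u$. Let $g$ be such a polynomial for $\theta$, and put $f(t)=f_0(t-u)$.

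Both $f$ and $g$ vanish at $\theta$ modulo $N$. Both have norm at most $E(1+u)^e\le\Lambda$.

Moreover, they have no common complex root. Otherwise, by irreducibility, the roots of $g$ would be the numbers $\zeta+u$, where $\zeta$ ranges over the roots of $f_0$. This would give the contradiction
$$E^2\ge\mathrm{Mah}(f_0)\,\mathrm{Mah}(g)\ge\prod_\zeta\max(1,|\zeta|)\max(1,|\zeta+u|)\ge(u/2)^e>E^2.$$

*The moduli.* Put $m_j=\theta+j\Delta$. For large $K_0$ these lie in $[2^{M-2},2^M)$, so they are coprime to $N$. A common prime factor of two of them would divide $(i-j)\Delta$, and hence $\Delta$. This is impossible, since $m_j\equiv1\pmod\Delta$.

*The messages.* Let $\Pi=\prod_jm_j$ and $x=X\Pi^{-1}\bmod N$. Processor $j$ computes
$$\xi_j=\frac{X\,(N\Pi/m_j)^{-1}\bmod m_j}{m_j}.$$
By the Chinese remainder theorem, $X/(N\Pi)\equiv x/N+\sum_j\xi_j\pmod1$. Since $\theta\equiv-j\Delta\pmod{m_j}$, the real numbers
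$$y_s=\frac{\theta^sX}{N\Pi}-\sum_j(-j\Delta)^s\xi_j\qquad(0\le s<2d)$$
satisfy $y_s\equiv\theta^sx/N\pmod1$.

We have $\theta^sX\le2^{3PM/4}\le\Pi$, so the first term is at most $1/N\le1/(8\Lambda)$. Processor $j$ sends $\xi_j$ with error at most $1/(8\Lambda P(P\Delta)^{2d})$, which takes $O(n/P)$ bits. The receiver then knows each $y_s$ to within $1/(4\Lambda)$.

*Decoding.* Write $f_i$ and $g_i$ for the coefficients of $f$ and $g$. The sums
$$\sum_if_i\,y_{i+s}\quad(0\le s<\deg g),\qquad\sum_ig_i\,y_{i+s}\quad(0\le s<\deg f)$$
are integers. The receiver knows them to within $1/4$, and so it knows them exactly.

These equations have the Sylvester matrix of $f$ and $g$, which is nonsingular. They determine $y_0$, hence $x$, and hence $X\equiv x\Pi\pmod N$. ∎

**Proof of Theorem 3.** Encode $x\in\{0,\dots,N-1\}$ by its residues modulo the $m_j$. Put $k=\lfloor\rho/4\rfloor$.

Working upward in the formula, mark a node whenever more than $k$ leaves can be reached from it through unmarked nodes. Then also mark the lowest common ancestor of every pair of marked nodes, which at most doubles their number. Removing the marked nodes leaves $O(1+T/k)$ pieces. Each piece has at most $k$ input leaves and at most one marked child.

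A piece therefore computes $Ay+B$, where $y$ is the value of its marked child, and $A=0$ if it has none. Over the integers, $0\le A,B\le2^{kn}\le2^{PM/4}$.

Each processor computes its residues of every $A$ and $B$ locally. By Lemma 13, one processor learns all of them modulo $N$, at total volume $O(n(1+T/k))$. It finishes the evaluation and distributes the $PM=\rho n$ bits of the output. ∎

Theorem 3 bounds the total volume only. The collecting processor holds whole residues, and the initial encoding of the inputs is not charged. The theorem is consistent with Theorem 1 because the intermediate results are never encoded again.

## 8 Trading memory for latency

To prove Theorem 4, we store with each number the unfinished computations of its recent history. Every operation advances all of these computations by a few steps.

**The encoding.** Apply Lemma 7(a) with $s=2^h$. Divide its schedule into $h$ *stages* of $O((\log P)/h)$ steps each. A *run* is an execution of this routine on some input, and its *state* consists of the contents of all processors.

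A representation is a complete binary tree of depth $h$ with the following data.

1. Each internal node has a label $+$ or $\times$, stored by every processor.
2. Each node $v$ at depth $j$ holds the state of a run after $j$ stages. Let $x_v$ be the residue that this run will output.
3. At each internal node, $x_v$ is the result of applying its label to the residues of its two children.

The value of the representation is the residue of the root. The runs at the leaves are finished, so the leaves hold their residues in block layout. There are fewer than $2^{h+1}$ runs, and hence the share size is $2^{O(h)}n/P$.

To represent a given $x$, label every node $+$. Give the leftmost leaf the residue $x$ and all other leaves the residue zero. At each node $v$, execute the required number of stages on the formula $x_v+0+\dots+0$. To return to positional notation, finish the run at the root. Each conversion takes $O(\log P)$ rounds.

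**The operations.** To add or multiply two representations, proceed as follows.

1. Join the two trees under a new root with the appropriate label, and discard their old leaves.
2. Advance every remaining run by one stage.
3. The new tree has depth $h$, and the runs at its leaves are now finished. Initialize the run at the root with their residues and with the formula given by the labels.

Every retained node has moved one level deeper and completed one more stage, and its residue is unchanged. The new run will output the sum or product of the operands' values. The result is therefore a valid representation.

Only step 2 communicates. All runs use the same shuffle-exchange edges, so their messages can be concatenated. This gives $L=O((\log P)/h)$ and $BW=O(ML)$. Taking $h$ to be a sufficiently small constant multiple of $\varepsilon\log P$ proves the last claim of Theorem 4. ∎

## 9 Conclusion

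Bandwidth and latency respond differently to a change of representation. When the prime factors of the modulus are much longer than a share, every number system needs bandwidth $\Omega(n/P)$ per operation, whatever its redundancy. With linear storage, the same holds for sufficiently long prime powers. Latency, in contrast, can be made constant with redundancy $P^\varepsilon$.

Three questions remain open.

- Does the per-operation bound $\Omega(n/P)$ hold modulo $2^n$ when the redundancy is unlimited? Our proof for this modulus requires linear storage.
- How quickly can the amortized cost of a formula decrease with the redundancy? Theorem 3 saves a factor proportional to $\rho$, whereas the constant in Theorem 2 decays much faster.
- Is there a number system for a large prime with both linear storage and constant latency? We prove no lower bound on latency that grows with $P$.
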